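# Spurious sparse spanning: how many assets second-order stochastic dominance selects from noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many assets are needed to serve all risk-averse investors in a sample when, in the population, every asset is needed. The market has $T$ observations on $p=T^{a+o(1)}$ exchangeable assets, $a>1/2$, with one power-tailed factor and Gaussian residuals. Put $\gamma(a)=\frac34(4a-2)^{1/3}$. For $a<3/4$, all but $T^{\gamma(a)+o_p(1)}$ assets are needed. For $a>3/4$, the smallest spanning set has $T^{\gamma(a)+o_p(1)}$ assets, a vanishing fraction of the market. Exact sparse spanning thus arises from noise alone once $p$ passes $T^{3/4}$. An isotonic regression of each residual on the factor identifies the selected assets. Criteria that treat thresholds separately, or use a finite list of utilities, report zero loss with at most $T^{1/2+o_p(1)}$ assets.

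**Keywords and phrases:** stochastic dominance, spanning, estimation error, phase transition, isotonic regression.

**JEL Classification:** C14, C58, D81, G11.

## 1. Introduction

Long-only portfolios fitted to historical returns tend to hold few assets (Jagannathan and Ma (2003), Brodie et al. (2009)). Arvanitis, Scaillet and Topaloglou (2024), hereafter AST, carry the study of sparsity from one portfolio to a whole opportunity set. Building on Arvanitis et al. (2019), they look for a small set of assets that serves every risk-averse investor as well as the full market does, in the sense of second-order stochastic dominance (SSD). For the S&P 500 constituents, their estimated loss reaches zero at 45 assets with 480 monthly observations, and typically at 30 to 35 assets with 240.

To interpret such a number, one needs to know what it would be if there were nothing to find. Suppose that the assets are statistically identical, so that every risk averter should hold them all. Can a small subset still span the market exactly in the sample? How large is the smallest such subset? Which assets does it contain?

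The closest earlier work concerns a single objective. Kondor, Papp and Caccioli (2016) use the replica method to compute the fraction of independent Gaussian assets excluded from the sample long-only minimum-variance portfolio. Garnier-Brun et al. (2021), Gunther, Kercheval and Sowunmi (2026), and Kercheval and Sowunmi (2026) study that portfolio for a given factor covariance matrix, where sparsity comes from differences in betas. The limit theory of AST concerns the loss at a fixed number of assets. We know of no result on the number of assets used by the whole empirical SSD-efficient set.

Our first contribution is to find that number in a one-factor market with $p=T^{a+o(1)}$. There is a phase transition at $a=3/4$, and the single exponent $\gamma(a)=\frac34(4a-2)^{1/3}$ governs both sides. It counts the redundant assets below the transition and the indispensable assets above it. We also identify the assets. Up to an arbitrarily small relative margin, an asset is indispensable exactly when a monotone fit of its standardized residuals on the factor has sum of squares above $2\ln(p/\sqrt T)$.

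Our second contribution is to separate this number from the ones that are computed in practice. When $p$ is proportional to $T$, the orders of magnitude are as follows.

| Requirement | Number of assets |
|---|---|
| Spanning in the population | $p\asymp T$ |
| Spanning in the sample | $T^{0.9449\ldots+o_p(1)}$ |
| Zero sample loss, one threshold at a time | $T^{1/2+o_p(1)}$ |

Both contributions rest on a leave-one-out analysis, a technique familiar from high-dimensional regression (El Karoui et al. (2013)). Here it must hold simultaneously for all concave utilities, including kinked ones, whose marginal utility is not determined by the portfolio return. We obtain this uniformity by forcing a small short position in the omitted asset and absorbing that position into the factor.

Section 2 sets out the model. Section 3 describes the sample-efficient portfolios. Section 4 contains the main theorems, and Section 5 concludes. The proofs are in the Appendix.

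## 2. Background: Spanning in an Exchangeable Market

**Assumption 1.** Returns are
$$X_t^{(i)}=f_t+\sigma\varepsilon_{ti},\qquad t\le T,\ i\le p,$$
where $\sigma>0$ is fixed and $\ln p/\ln T\to a\in(1/2,\infty)$. The $f_t$ and $\varepsilon_{ti}$ are all independent, and the $\varepsilon_{ti}$ are standard normal. The $f_t$ have a continuously differentiable density $\rho$ such that, for some $\alpha>1$ and $C_0$,
$$C_0^{-1}\le(1+|x|)^{1+\alpha}\rho(x)\le C_0,\qquad |\rho'(x)|\le \frac{C_0\,\rho(x)}{1+|x|}.$$

Any Student factor with a finite mean qualifies, whatever its location and scale.

Let $\Lambda$ be the unit simplex of $\mathbb R^p$, and $\Lambda_S$ the portfolios supported on $S$. Write $\mathbb P$ for the distribution of returns and $\mathbb P_T$ for the empirical distribution. As in AST, put
$$D(z,\kappa,\lambda,\mathbb Q)=\mathbb E_{\mathbb Q}(z-\kappa^\top X)_+-\mathbb E_{\mathbb Q}(z-\lambda^\top X)_+ .$$

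**Definition 1.** A set $S$ *spans* under $\mathbb Q$ if for every $\lambda\in\Lambda$ there is $\kappa\in\Lambda_S$ with $D(z,\kappa,\lambda,\mathbb Q)\le0$ for all $z$. The *sample spanning number* $\hat q$ is the smallest size of a set that spans under $\mathbb P_T$.

Thus $\hat q$ is the least $q$ at which sparse SSD spanning, in the sense of Definition 3 of AST, holds for the empirical distribution. In the population it fails for every $q<p$, by the following version of an observation of Samuelson (1967).

**Lemma 1.** *Under Assumption 1, if $|S|=q<p$ and $\zeta$ is standard normal, then*
$$\sup_{\lambda\in\Lambda}\inf_{\kappa\in\Lambda_S}\sup_z D(z,\kappa,\lambda,\mathbb P)=\frac{\sigma^2}{2}\sup_z\int_{1/p}^{1/q}\mathbb E\rho(z-\sigma\sqrt s\,\zeta)\,ds>0 .$$

From now on we divide returns by $\sigma$, so that $\sigma=1$. Let $\mathcal E$ be the $T\times p$ matrix of residuals, with columns $\varepsilon_i$. Portfolio $\lambda$ has the return vector $f+\mathcal E\lambda$. The norm $\|\cdot\|$ is Euclidean, and "increasing" is meant in the weak sense.

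## 3. Sample-Efficient Portfolios

Efficient portfolios are supported by state prices that decrease with their returns (Dybvig and Ross (1982), Post (2003)). We index investors by the ordered values of those prices, which lie in
$$\mathcal C=\{w\in\mathbb R^T:w_1\ge\dots\ge w_T\ge0\}.$$
A *ranking* of $Y\in\mathbb R^T$ is a permutation $\pi$ with $\pi(t)<\pi(t')$ whenever $Y_t<Y_{t'}$. The order statistics are $Y_{(1)}\le\dots\le Y_{(T)}$, and $\pi_0$ is the ranking of $f$. Put $w^\pi_t=w_{\pi(t)}$. For a distribution $\mu$ on rankings, $w^\mu$ is the $\mu$-average of $w^\pi$.

**Definition 2.** For nonzero $w\in\mathcal C$, a *$w$-solution* is a portfolio $\lambda\in\Lambda$ together with a distribution $\mu$ on the rankings of $f+\mathcal E\lambda$, such that every asset held by $\lambda$ attains the *hurdle*
$$\tau=\max_j\langle w^\mu,\varepsilon_j\rangle .$$

The concave function $\Phi_w(Y)=\sum_nw_nY_{(n)}$ is the criterion of Yaari (1987), and its supergradients are the vectors $w^\mu$. Hence $\lambda$ maximizes $\Phi_w(f+\mathcal E\lambda)$ if and only if it is part of a $w$-solution. In particular, solutions exist. A maximizer of sample expected utility is also part of a $w$-solution, where $w$ is the decreasing rearrangement of the marginal utilities in its first-order condition, provided they are not all zero. Rescaling $w$ does not change its solutions.

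Define
$$n^*=\min(n,T+1-n),\qquad \ell_n=(n^*/T)^{1/\alpha},\qquad h_n=n^*\ell_n .$$
The number $h_n$ is roughly the number of factor observations per unit length near $f_{(n)}$. With $c_n=w_n-w_{n+1}$ and $w_{T+1}=0$, the *curvature* of $w$ is
$$k=k(w)=1+\sum_{n<T}c_nh_n .$$
For unit vectors it is at most $T^{1/2+o(1)}$; see (P4) below.

We need a strong form of convergence. Let $b=1/(8\alpha)$, and let $\Omega$ be the event that $f_{(n+1)}-f_{(n)}\ge T^b$ for all $n\le T^b$. The Appendix shows that $\Pr(\Omega)\to1$. An event holds *with overwhelming probability* (w.o.p.) if the probability that it fails while $\Omega$ occurs is $O(T^{-A})$ for every $A$. We write $U\lesssim V$ if, for each fixed $\eta>0$, w.o.p. $U\le T^\eta V$ **simultaneously for all values of the parameters**. The $o(1)$ terms below are uniform in the same sense.

**Proposition 1.** *Under Assumption 1, the following hold for all unit $w\in\mathcal C$ and all $w$-solutions.*

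*(a) $\|\lambda\|\lesssim k^{-1/2}$ and $k\lesssim|\operatorname{supp}\lambda|\lesssim k$.*

*(b) W.o.p. $\tau\ge(1-o(1))\sqrt{(2a-1)\ln T}$. If $k\ge\sqrt T/\ln^2T$, then also $\tau\le(1+o(1))\sqrt{(2a-1)\ln T}$.*

An investor with curvature $k$ therefore holds about $k$ assets. The next result describes how she values a new one.

**Proposition 2.** *Under Assumption 1, let $\xi$ be a standard normal vector independent of $(f,\mathcal E)$. For all unit $w\in\mathcal C$ and all $w$-solutions,*
$$|\langle w^\mu-w^{\pi_0},\xi\rangle|\lesssim T^{-b/12}.$$

Every investor prices the new asset as though her own returns were ranked like the factor. Closeness of the two return vectors is not enough to prove this. At a kink, about $\sqrt T$ dates can be tied, each with a state price that is undetermined to order $T^{-1/2}$. An unfavorable resolution of the ties could move the price by a non-negligible amount.

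## 4. The Sample Spanning Number: Selection and Phase Transition

The *score* of asset $i$ is
$$G_i=\max\{\langle w^{\pi_0},\varepsilon_i\rangle:w\in\mathcal C,\ \|w\|\le1\}.$$
It is the norm of the least-squares fit of $\varepsilon_i$ by a nonnegative decreasing function of the factor. It depends on the residuals through their partial sums in factor order, which are the concentration curves of Shalit and Yitzhaki (1994).

**Theorem 1.** *Under Assumption 1, fix $0<\eta<2a-1$ and put*
$$S_\pm=\{i:G_i^2\ge(2a-1\pm\eta)\ln T\}.$$
*With probability tending to one, $S_-$ spans under $\mathbb P_T$, and every set that spans under $\mathbb P_T$ contains $S_+$.*

A search over subsets and utility functions thus reduces to $p$ separate isotonic regressions. The scores are i.i.d., and their tails follow from a formula of Kabluchko, Vysotsky and Zaporozhets (2017).

**Lemma 2.** *Let $I(x)=\frac{1+x}{2}-\frac34(2x)^{1/3}$. Then $\Pr(G_1^2\ge x\ln T)=T^{-I(x)+o(1)}$ for $x>1/2$, and $\Pr(G_1^2<x\ln T)=T^{-I(x)+o(1)}$ for $0<x<1/2$.*

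**Theorem 2.** *Under Assumption 1, let $\gamma(a)=\frac34(4a-2)^{1/3}$. Then, in probability,*
$$\frac{\ln(p-\hat q)}{\ln T}\to\gamma(a)\quad\text{if }\tfrac12<a<\tfrac34,\qquad\qquad \frac{\ln\hat q}{\ln T}\to\gamma(a)\quad\text{if }a\ge\tfrac34 .$$
*Since $\gamma(a)<a$ for $a\ne3/4$, the fraction $\hat q/p$ tends to one for $a<3/4$ and to zero for $a>3/4$.*

The location of the transition has a simple explanation. A typical squared score is $\frac12\ln T$, and the lowest squared hurdle is about $2\ln(p/\sqrt T)$. They coincide at $p=T^{3/4}$. Neither the transition nor the exponent depends on $\sigma$ or on the tail index.

The criterion evaluated in Section 4 of AST is
$$M_T(q)=\sup_z\Big[\min_{\kappa\in\Lambda,\ |\operatorname{supp}\kappa|\le q}\mathbb E_{\mathbb P_T}(z-\kappa^\top X)_+-\min_{\lambda\in\Lambda}\mathbb E_{\mathbb P_T}(z-\lambda^\top X)_+\Big].$$
It lets the selected assets depend on $z$. Let $\tilde q$ be the least $q$ with $M_T(q)=0$.

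**Theorem 3.** *Under Assumption 1, fix $\eta>0$.*

*(a) With probability tending to one, every increasing concave utility on $\mathbb R$ has a sample-optimal portfolio with at most $T^{1/2+\eta}$ assets.*

*(b) Fix an increasing concave Lipschitz utility that is not affine. With probability tending to one, each of its sample-optimal portfolios has at least $T^{1/2-\eta}$ assets.*

*Consequently $\ln\tilde q/\ln T\to1/2$ in probability.*

For $\tilde q\le q<\hat q$, the criterion $M_T(q)$ vanishes although no set of $q$ assets spans. By Theorems 2 and 3, the ratio $\hat q/\tilde q$ grows polynomially. The interchange of optimizations in Lemma 3 of AST, which would give $\tilde q=\hat q$ when applied to $\mathbb P_T$, therefore does not hold in general. Our proofs do not use it.

Part (a) also covers implementations that keep a common support but use finitely many utilities, such as the 715 utilities of AST. Any list of $T^{o(1)}$ utilities, even one chosen from the data, is served without sample loss by at most $T^{1/2+o_p(1)}$ assets.

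## 5. Concluding Remarks

The number of assets at which the estimated diversification loss reaches zero can be a small fraction of the market even when no asset is redundant. In our model the true loss at that point is small, of order at most $1/q$ by Lemma 1. The number itself, and the identity of the selected assets, reflect sampling noise.

The counts reported by AST are compatible with square-root growth, since $45/\sqrt2\approx32$. This comparison is only suggestive: actual stocks are not exchangeable, and our results determine exponents rather than constants. It points to a useful diagnostic, which is to recompute the number over several sample lengths.

Our proofs use the power tail to keep the worst factor realizations apart. We expect the same exponent for a Gaussian factor but have not proved it. Serial dependence and the range $a\le1/2$ are also not covered.

## Appendix: Proofs

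Constants $c,C>0$ may change from line to line, and $T$ is large.

**Proof of Lemma 1.** The return of $\lambda$ is distributed as $f_1+\sigma\|\lambda\|\zeta$, with $\zeta$ independent of $f_1$. The heat equation gives
$$\partial_s\,\mathbb E(z-f_1-\sigma\sqrt s\,\zeta)_+=\tfrac{\sigma^2}{2}\,\mathbb E\rho(z-\sigma\sqrt s\,\zeta)>0 .$$
The minimum of $\|\lambda\|^2$ is $1/p$ on $\Lambda$ and $1/q$ on $\Lambda_S$. ∎

### Preliminaries

To see that $\Pr(\Omega)\to1$, take $x=T^{(1-2b)/\alpha}$. The number of $f_t$ below $-x$ is of order $T^{2b}$ in probability. The expected number of pairs of them within distance $T^b$ is at most $CT^{2+b}x^{-1-2\alpha}=CT^{5b}/x\to0$.

**(P1) Gaussian bounds.** W.o.p. all entries of $\mathcal E$ are at most $\ln T$ in absolute value. An $L\times L'$ standard Gaussian matrix has operator norm at most $\sqrt L+\sqrt{L'}+x$ with probability at least $1-e^{-x^2/2}$. By a union bound, all $L\times L'$ submatrices of $\mathcal E$ have norm $\lesssim\sqrt{L+L'}$.

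Given a set $J$ of assets, sort a vector $r$ by absolute value and cut it into blocks of length $|J|$. The norms of the blocks sum to at most $\|r\|+\|r\|_1/\sqrt{|J|}$. Hence
$$\sum_{j\in J}|\langle r,\varepsilon_j\rangle|\lesssim|J|\,\|r\|+\sqrt{|J|}\,\|r\|_1 .\tag{1}$$

**(P2) The factor density.** Assumption 1 gives
$$c(1+|y|)^{-1-\alpha}\le\rho(x+y)/\rho(x)\le C(1+|y|)^{1+\alpha}.\tag{2}$$
Let $\zeta$ be standard normal and independent of $f_1$, and let $|\beta|\le2$. By (2), the density of $f_1+\beta\zeta$ satisfies Assumption 1, with constants uniform in $\beta$.

Given $f_1+\beta\zeta=y$, the density of $\zeta$ is proportional to $e^{-x^2/2}\rho(y-\beta x)$. By (2) it is sub-Gaussian with a uniform constant. Integration by parts shows that its mean is the conditional mean of $-\beta(\rho'/\rho)(y-\beta\zeta)$. Therefore
$$\big|\mathbb E[\zeta\mid f_1+\beta\zeta=y]\big|\le C|\beta|/(1+|y|).\tag{3}$$

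**(P3) Counting dates.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) in the following form. Let a class of sets have shatter coefficient $\mathcal S$ on $2T$ points, and let $\#B$ count the observations in $B$. With probability at least $1-Ce^{-x}$, for all $B$ in the class, each of $\#B$ and $T\Pr(B)$ is at most twice the other plus $C(\ln\mathcal S+x)$.

For intersections of two half-spaces involving at most $R$ coordinates of $(f_t,\varepsilon_{t1},\dots,\varepsilon_{tp})$, we have $\ln\mathcal S\le CR\ln T$. Thus
$$\#B\lesssim T\Pr(B)+R,\qquad T\Pr(B)\lesssim\#B+R.\tag{4}$$
Applied to the half-lines with endpoint $f_{(n)}$, this gives $T(1+|f_{(n)}|)^{-\alpha}\lesssim n^*$. The reverse bound holds when $h_n\ge1$, since then $n^*\ge T^{1/(1+\alpha)}$. So, whenever $|z-f_{(n)}|\lesssim1$,
$$(1+|z|)^{-1}\lesssim\ell_n,\qquad T\rho(z)\lesssim h_n\lesssim T\rho(z)+1.\tag{5}$$
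This covers $z=Y_{(n)}$ for any $Y$ with $\|Y-f\|_\infty\lesssim1$. By (4) and (5), for $y\lesssim1$,
$$\#\{t:|f_t-f_{(n)}|\le y\}\lesssim h_ny+1.\tag{6}$$
Since $h_n\le n$, it follows that
$$|f_{(n)}-f_{(n')}|\lesssim1\quad\text{implies}\quad n\lesssim n'\lesssim n.\tag{7}$$

**(P4) Weights.** Let $w\in\mathcal C$ with $\|w\|\le2$, and put $A_n(\pi)=\{t:\pi(t)\le n\}$. Then
$$w^\pi=\sum_nc_n\mathbf 1_{A_n(\pi)},\qquad \sum_{j\ge n}c_j=w_n\le\frac{2}{\sqrt n},\qquad\sum_nc_n\sqrt n\le\sum_n\frac{w_n}{\sqrt n}\le C\sqrt{\ln T}.\tag{8}$$
In particular $k\le C\sqrt{T\ln T}$. We have $h_n\le nT^{-b}$ for $n\le T^{7/8}$. Using this for the first sum below, and Cauchy–Schwarz for the second,
$$\sum_{n\le T^{7/8}}c_n\sqrt{h_n}\lesssim T^{-b/2},\qquad\sum_{T^{7/8}<n<T}c_n\sqrt{h_n}\lesssim\min(1,\,k^{1/2}T^{-7/32}).\tag{9}$$

**(P5) Rounding.** Let $w\in\mathcal C$ be a unit vector, let $m=\lceil T/2\rceil$, and let $\delta\in[T^{-3},1/8]$ be a power of two. Round $w_m$ up to a multiple of $T^{-5}$. Round each $w_n-w_m$ toward zero to the grid $\{0\}\cup\{\pm T^{-5}(1+\delta)^j:j\ge0\}$. The sum of the two rounded terms defines $[w]_\delta\in\mathcal C$, and
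$$|([w]_\delta)_n-w_n|\le\delta|w_n-w_m|+2T^{-5}.\tag{10}$$
The rounded differences are monotone and use at most $C\ln T/\delta$ levels. Hence $[w]_\delta$ takes at most $\exp(C\ln^2T/\delta)$ values.

We have $\|w-w_m\mathbf 1\|^2\le3$, and summation by parts gives $1+\sum_n\ell_n|w_n-w_m|\asymp k(w)$. Therefore
$$\|w-[w]_\delta\|\le3\delta,\qquad\sum_n\ell_n|(w-[w]_\delta)_n|\le C\delta k(w),\qquad k([w]_\delta)\asymp k(w).\tag{11}$$
For each rounded vector we fix one solution, as a measurable function of the market under consideration. This is possible because the solution correspondence is semialgebraic.

### Three auxiliary lemmas

The first lemma shows that a change of portfolio reorders few dates, but enough of them to produce curvature.

**Lemma 3.** *Let $\lambda,\lambda'\in\mathbb R^p$ have $\ell_1$ norm at most 2 and at most $s\ge1$ nonzero coordinates. Put $d=\|\lambda-\lambda'\|$. Let $\pi,\pi'$ rank $Y=f+\mathcal E\lambda$ and $Y'=f+\mathcal E\lambda'$.*

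*(a) The number $N_n=|A_n(\pi)\triangle A_n(\pi')|$ satisfies $N_n\lesssim h_nd+\min(s,1+h_n^{2/3})$. W.o.p. it is zero for $n\le T^b$.*

*(b) For $w\in\mathcal C$ with $\|w\|\le2$, the quantity $V=\langle w^{\pi'}-w^\pi,Y-Y'\rangle$ is nonnegative, and*
$$kd^2\lesssim V+\min(1,s^2/k^3).$$
*By averaging, (b) also holds for distributions on rankings.*

**Proof.** We (i) count crossings for sparse vectors, (ii) remove the dependence on sparsity, and (iii) sum over ranks. The claim for $n\le T^b$ follows from the definition of $\Omega$, because both return vectors are within $2\ln T$ of $f$ in the supremum norm.

(i) Put $A=A_n(\pi)$, $A'=A_n(\pi')$, $z=Y_{(n)}$ and $z'=Y'_{(n)}$. By symmetry assume $z\le z'$. Since $|A\setminus A'|=|A'\setminus A|$,
$$V_n:=\langle\mathbf 1_{A'}-\mathbf 1_A,Y-Y'\rangle=\sum_{t\in A\triangle A'}\big(|Y_t-z|+|Y_t'-z'|\big).$$
For fixed $\lambda,\lambda',z$ and $0\le y\le1$, integration over $f_t$ and (2) give
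$$\Pr(Y_t\le z+y,\ Y'_t\ge z-y)\le C\rho(z)(d+y),$$
$$\Pr(Y_t>z+d,\ Y'_t<z-d)\ge c\rho(z)d .$$
For the second bound, note that with probability at least $c$ the two residual returns are bounded by $C$ and $Y_t-Y'_t\ge3d$. The admissible values of $f_t$ then include an interval of length $d$ within distance $C$ of $z$.

Every $t\in A\setminus A'$ satisfies $Y_t\le z\le Y'_t$. Every date in the second event belongs to $A'\setminus A$ and contributes at least $d$ to $V_n$. By (4) and (5),
$$N_n\lesssim h_nd+s,\qquad h_nd^2\lesssim V_n+ds .$$

(ii) We use Maurey's sampling argument (Pisier (1981)). Draw coordinates independently with probabilities proportional to $|\lambda_j|$, and average the corresponding signed basis vectors, scaled by $\|\lambda\|_1$. A second-moment bound and Hoeffding's inequality show that, for $0<y\le1$, some outcome $\bar\lambda$ has $\lesssim y^{-2}$ nonzero coordinates and
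$$\|\bar\lambda\|_1\le2,\qquad\|\lambda-\bar\lambda\|\le y,\qquad\|\mathcal E(\lambda-\bar\lambda)\|_\infty\le y .$$
Do the same for $\lambda'$, and apply the probability bounds of (i) and (4) to the new pair, keeping the same $z$. The first bound gives $N_n\lesssim h_n(d+y)+y^{-2}$. Taking $y=\min(1,h_n^{-1/3})$ completes (a).

If $d>0$, take instead $y=d/4$. The new pair is at distance at least $d/2$, so its second event implies $Y_t>z+d/4$ and $Y_t'<z$. Together with (i), this yields
$$h_nd^2\lesssim V_n+dR,\qquad R=\min(s,d^{-2}).$$

(iii) Since also $h_nd^2\le nd^2$, we have $h_nd^2\lesssim V_n+\sqrt n\,d^{3/2}R^{1/2}$. Multiply by $c_n$ and sum, using (8) and $d\le4$, to obtain
$$kd^2\lesssim V+d^{3/2}R^{1/2}.$$
The last term is at most $\sqrt d\le2$. It is also at most $(kd^2)^{3/4}(s^2/k^3)^{1/4}$. These two bounds give (b). ∎

The second lemma shows that portfolios of residuals are nearly orthogonal to rounding errors.

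**Lemma 4.** *Let $\lambda,\Delta\in\mathbb R^p$ have at most $s\ge1$ nonzero coordinates, with $\|\lambda\|_1\le2$, and let $\pi$ rank $f+\mathcal E\lambda$. For unit $w\in\mathcal C$ and $\delta\ge1/T$,*
$$|\langle(w-[w]_\delta)^\pi,\mathcal E\Delta\rangle|\lesssim\|\Delta\|\big(\delta k\|\lambda\|+\delta\sqrt s+\sqrt\delta\big).$$

**Proof.** We (i) treat $\lambda$ in a finite net and (ii) control the change of ranking off the net. Take $\|\Delta\|=1$. Telescope the roundings down to a mesh of order $T^{-2}$, where (P1) bounds the remainder. The claimed bounds sum geometrically, so it suffices to replace $w-[w]_\delta$ by $x=[w]_{\delta/2}-[w]_\delta$. There are at most $\exp(C\ln^2T/\delta)$ such vectors, and they satisfy $\|x\|\le C\delta$ and $\sum_n\ell_n|x_n|\le C\delta k$.

(i) Fix $\lambda$ and $\Delta$, and condition on $Y=f+\mathcal E\lambda$. Split $\Delta$ into its components parallel and orthogonal to $\lambda$. By (P2), the coordinates of $\mathcal E\Delta$ are conditionally independent and sub-Gaussian, with means at most $C\|\lambda\|/(1+|Y_t|)$ in absolute value. Thus, with probability at least $1-2e^{-H}$,
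$$|\langle x^\pi,\mathcal E\Delta\rangle|\le C\|\lambda\|\sum_n\frac{|x_n|}{1+|Y_{(n)}|}+C\|x\|\sqrt H .$$
Take $H=(s+1/\delta)\ln^3T$. A union bound covers all $x$, a $1/2$-net of unit vectors $\Delta$ on each support, and a $T^{-7}$-net in $\ell_1$ of the admissible $\lambda$. By (5) and linearity in $\Delta$, the claim holds for $\lambda$ in this net.

(ii) Let $\bar\lambda$ be a net point nearest to $\lambda$, with return vector $\bar Y$ and ranking $\bar\pi$. Then $\pi(t)=\bar\pi(t)$ unless $\bar Y_t$ is within $2T^{-6}$ of another coordinate.

Such dates form clusters with at least two members and diameter at most $2T^{-5}$. If there are $2L$ of them, at least $L$ lie within $2T^{-5}$ of an earlier observation. The $\bar Y_t$ are i.i.d. with bounded density, so this has probability at most $T^L(CT^{-4})^L$. A union bound over the net shows that $\pi$ and $\bar\pi$ differ at $\lesssim s$ dates. By (P1), $|\langle x^\pi-x^{\bar\pi},\mathcal E\Delta\rangle|\lesssim\delta\sqrt s$. ∎

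Put $g_j=\langle w^{\pi_0},\varepsilon_j\rangle$, and let $g_{[L]}$ be the $L$-th largest of these numbers. By (8) and Gaussian tail bounds for partial sums, $\max_j|g_j|\lesssim1$.

**Lemma 5.** *Fix $\eta>0$. W.o.p., $g_{[L]}=\sqrt{2\ln(p/L)}+O(1)$ uniformly over unit $w\in\mathcal C$ and $T^\eta\le L\le pT^{-\eta}$.*

**Proof.** Condition on $f$ and take $\delta\asymp1/\ln T$. For a fixed rounded vector, the $g_j$ are i.i.d. normal with variance $1+O(\delta)$. Chernoff's inequality gives the claim for that vector, also at ranks within a factor two of $L$, with failure probability $Ce^{-cL}$. There are only $\exp(C\ln^3T)$ rounded vectors.

Now let $J$ be a set of $L_0=\lceil T^{\eta/2}\rceil$ assets. The variable
$$\sup_w\Big|\Big\langle(w-[w]_\delta)^{\pi_0},\,L_0^{-1/2}\sum_{j\in J}\varepsilon_j\Big\rangle\Big|$$
has expectation at most $T^{o(1)}$ by (8). It is a $3\delta$-Lipschitz function of a standard normal vector. By Gaussian concentration, w.o.p. it is at most $T^{o(1)}+C\delta\sqrt{L_0\ln T}=o(\sqrt{L_0})$ for all $J$. Hence rounding changes fewer than $2L_0$ of the $g_j$ by more than one. Since $L_0=o(L)$, the claim follows. ∎

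### Proof of Proposition 1

We (i) bound $d=\|\lambda\|$, (ii) show that $r=w^\mu-w^{\pi_0}$ affects the prices of few assets, and (iii) locate the hurdle.

(i) Apply Lemma 3 with $\lambda'=0$. Hölder's inequality and (9) give $\sum_{n<T}c_nh_n^{2/3}\lesssim k^{1/3}$, so
$$\|r\|_1\lesssim kd+\sqrt k .$$
The hurdle is at least the average of $g_j+\langle r,\varepsilon_j\rangle$ over all assets, and $\|p^{-1}\sum_j\varepsilon_j\|_\infty\lesssim p^{-1/2}$. Since $p\ge k$,
$$0\le V=\sum_j\lambda_jg_j-\tau\lesssim1+\|r\|_1/\sqrt p\lesssim1+\sqrt k\,d .\tag{12}$$
Lemma 3(b) gives $kd^2\lesssim1+\sqrt k\,d$. Hence $d\lesssim k^{-1/2}$, and $|\operatorname{supp}\lambda|\ge d^{-2}\gtrsim k$.

(ii) We now have $\|r\|_1\lesssim\sqrt k$. By Lemma 3(a), (8) and (9),
$$\|r\|\lesssim k^{-1/4}\sum_{n<T}c_n\sqrt{h_n}+\sum_{n>T^b}c_nn^{1/3}\lesssim T^{-b/2}+T^{-7/64}+T^{-b/6}.$$
Fix a small $\eta>0$ and put $L=\lceil T^\eta k\rceil$. By (1), w.o.p. fewer than $L$ assets have $|\langle r,\varepsilon_j\rangle|>1$. Call them exceptional.

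(iii) One of the $L$ assets with the largest $g_j$ is not exceptional, so $\tau\ge g_{[L]}-1$. Every asset that is held and is not exceptional therefore has
$$g_j\ge g_{[L]}-2>g_{[\lceil T^\eta L\rceil]},$$
by Lemma 5. That lemma applies for small $\eta$ because $a>1/2$. Thus $|\operatorname{supp}\lambda|\le CT^{2\eta}k$ and $\tau\ge\sqrt{2\ln(p/L)}-O(1)$. As $\eta$ is arbitrary and $k\le T^{1/2+o(1)}$, this proves (a) and the lower bound in (b).

Finally, suppose that $k\ge\sqrt T/\ln^2T$, and put $L'=\lceil T^{-\eta}k\rceil$. By (12),
$$\tau\le\sum_j\lambda_jg_j\le g_{[L']}+2\sqrt{L'}\,\|\lambda\|\max_j|g_j|=g_{[L']}+o(1).$$
Lemma 5 gives the upper bound. ∎

### Stability of solutions

**Lemma 6.** *Let $(\lambda,\mu)$ be a $w$-solution, with $\|w\|=1$.*

*(a) For $\delta\ge1/T$, every $[w]_\delta$-solution $(\lambda',\mu')$ satisfies $\|\lambda-\lambda'\|\lesssim\delta k^{-1/2}+k^{-1}$.*

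*(b) $|(\mathcal E\lambda)_t|\lesssim k^{-1/2}+\pi_0(t)^{-1/2}$ for all $t$.*

*(c) Every ranking $\pi$ of $f+\mathcal E\lambda$ satisfies $|A_n(\pi)\triangle A_n(\pi_0)|\lesssim h_n(k^{-1/2}+n^{-1/2})+1$.*

**Proof.** (a) Put $v=[w]_\delta$, $\Delta=\lambda-\lambda'$ and $d=\|\Delta\|$. Optimality gives $\langle v^{\mu'},\mathcal E\Delta\rangle\le0\le\langle w^\mu,\mathcal E\Delta\rangle$. Both supports have size $\lesssim k$ by Proposition 1 and (11). Hence Lemma 4 gives
$$\langle v^{\mu'}-v^\mu,\mathcal E\Delta\rangle\le\langle(w-v)^\mu,\mathcal E\Delta\rangle\lesssim d(\delta\sqrt k+1).$$
By Lemma 3(b), $kd^2\lesssim d(\delta\sqrt k+1)+1/k$, which proves (a).

(b) Let $\mathcal E'$ be $\mathcal E$ with its $t$-th row $e$ replaced by an independent copy. Let $(\lambda',\mu')$ be any $w$-solution of the market $(f,\mathcal E')$. We first show that
$$|\langle e,\lambda'\rangle|\lesssim k^{-1/2}.\tag{13}$$
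Let $\lambda'_\delta$ be the selected $[w]_\delta$-solution of that market, for dyadic $\delta$ from $1/8$ down to $\delta_*\asymp k^{-1/2}$. The selected solutions are independent of $e$. There are three kinds of term.

- The vector $\lambda'_{1/8}$ has norm $\lesssim k^{-1/2}$ and at most $\exp(C\ln^2T)$ possible values. Its inner product with $e$ is $\lesssim k^{-1/2}$.
- By (a), the increment $\lambda'_{\delta/2}-\lambda'_\delta$ has norm $\lesssim\delta k^{-1/2}$. It has at most $\exp(C\ln^2T/\delta)$ possible values, so its inner product with $e$ is $\lesssim\sqrt{\delta/k}$.
- The remainder $\lambda'-\lambda'_{\delta_*}$ has norm $\lesssim1/k$ and $\lesssim k$ nonzero coordinates. Its $\ell_1$ norm is $\lesssim k^{-1/2}$.

Summing proves (13).

Now put $\Delta=\lambda-\lambda'$, $d=\|\Delta\|$ and $\omega=\pi_0(t)^{-1/2}$. The vectors $f+\mathcal E'\lambda'$ and $f+\mathcal E\lambda'$ differ only at date $t$. Moving that date turns each ranking of the former into a ranking of the latter. Let $\mu''$ be the image of $\mu'$.

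By (7) and (8), date $t$ has weight $\lesssim\omega$ before and after the move. The changes in the other weights telescope, so $\|w^{\mu''}-w^{\mu'}\|_1\lesssim\omega$. Optimality in the two markets gives
$$\langle w^{\mu''}-w^\mu,\mathcal E\Delta\rangle\le\langle w^{\mu''},\mathcal E\Delta\rangle-\langle w^{\mu'},\mathcal E'\Delta\rangle\lesssim\omega\|\Delta\|_1\lesssim\omega\sqrt k\,d .$$
By Lemma 3(b), $kd^2\lesssim\omega\sqrt k\,d+1/k$. Hence $\|\Delta\|_1\lesssim\sqrt k\,d\lesssim\omega+k^{-1/2}$. Together with (13), this proves (b).

(c) Take $t\in A_n(\pi_0)\setminus A_n(\pi)$ and $t'\in A_n(\pi)\setminus A_n(\pi_0)$. Then
$$f_t\le f_{(n)}\le f_{t'}\le f_t+|(\mathcal E\lambda)_t|+|(\mathcal E\lambda)_{t'}| .$$
By (7), both dates have factor rank $\gtrsim n$. By (b), both factor values are at distance $\lesssim k^{-1/2}+n^{-1/2}$ from $f_{(n)}$. Now apply (6). ∎

### Proof of Proposition 2

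We (i) compare the solution with one for a rounded investor who is forced to short $\xi$, (ii) compare the two factor rankings, and (iii) bound the remaining term over the finite set of rounded investors.

By the symmetry of $\xi$, an upper bound suffices. Treat separately the $O(\ln T)$ dyadic ranges of $k(w)$, and write $k$ for the lower end of the range. Put
$$\nu=b/12,\qquad\theta=T^{-\nu}/k,\qquad\delta\asymp T^{-4\nu}k^{-1/2},\qquad v=[w]_\delta,\qquad\tilde f=f-\theta\xi .$$
By (P2), the market $(\tilde f,\mathcal E)$ satisfies Assumption 1 with uniform constants. The event $\Omega$ has been used only to know that the first $T^b$ spacings exceed $4\ln T$, and w.o.p. this is also true of $\tilde f$. All the preceding results therefore apply to this market. Let $\tilde\pi_0$ rank $\tilde f$, and let $(\tilde\lambda,\tilde\mu)$ be its selected $v$-solution. Below, $c_n$ refers to $v$.

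We bound the inner product with $\xi$ of each term in
$$w^\mu-w^{\pi_0}=(w^\mu-v^{\tilde\mu})+(v^{\tilde\pi_0}-w^{\pi_0})+(v^{\tilde\mu}-v^{\tilde\pi_0}).$$

(i) Regard $\xi$ as an extra column of $\mathcal E$. Then $Y=f+\mathcal E\lambda$ and $\tilde Y=\tilde f+\mathcal E\tilde\lambda$ have the weight vectors $(\lambda,0)$ and $(\tilde\lambda,-\theta)$, each with $\lesssim k$ nonzero coordinates. Let $d$ be the distance between them, and put $V=\langle v^{\tilde\mu}-v^\mu,Y-\tilde Y\rangle\ge0$.

Optimality gives $\langle w^\mu-v^{\tilde\mu},\mathcal E(\lambda-\tilde\lambda)\rangle\ge0$. Since $Y-\tilde Y=\mathcal E(\lambda-\tilde\lambda)+\theta\xi$, Lemma 4 yields
$$\theta\langle w^\mu-v^{\tilde\mu},\xi\rangle+V\le\langle(w-v)^\mu,Y-\tilde Y\rangle\lesssim d(\delta\sqrt k+\sqrt\delta)\lesssim dT^{-2\nu}.$$
If the first term is nonpositive, there is nothing to bound. Otherwise $V\lesssim d$, and Lemma 3(b) gives $kd^2\lesssim d+1/k$, so $d\lesssim1/k$. In either case,
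$$\langle w^\mu-v^{\tilde\mu},\xi\rangle\lesssim\frac{T^{-2\nu}}{k\theta}=T^{-\nu}.$$

(ii) Lemma 4 with $\lambda=0$ and $s=1$ gives $|\langle(v-w)^{\pi_0},\xi\rangle|\lesssim T^{-2\nu}$. Lemma 3(a) with $s=1$ and $d=\theta$ gives
$$\|v^{\tilde\pi_0}-v^{\pi_0}\|_1\lesssim k\theta+\sum_{n>T^b}c_n\lesssim T^{-\nu}.$$
Since $\|\xi\|_\infty\lesssim1$, the second term contributes $\lesssim T^{-\nu}$.

(iii) Expand $v^{\tilde\mu}-v^{\tilde\pi_0}$ as in (8), and split it as $r^1_v+r^2_v+r^3_v$ according to whether $n\le k$, $k<n\le T^{7/8}$, or $n>T^{7/8}$. The terms with $n\le T^b$ or $n=T$ vanish. By Lemma 6(c),
$$\|r_v^1\|_1\lesssim\sum_{T^b<n\le k}c_n(h_nn^{-1/2}+1)\lesssim T^{-b/2},$$
so $r_v^1$ is negligible. The same lemma gives $\|r_v^2\|_1+\|r_v^3\|_1\lesssim\sqrt k$. With (8) and (9), it also gives
$$\|r_v^2\|\lesssim k^{-1/4}T^{-b/2}+\max(k,T^b)^{-1/2}\lesssim k^{-1/4}T^{-3\nu},\tag{14}$$
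$$\|r_v^3\|\lesssim k^{-1/4}\min(1,\,k^{1/2}T^{-7/32})+T^{-7/16}.\tag{15}$$

All these vectors are functions of $(\tilde f,\mathcal E)$. Conditionally on $(\tilde f,\mathcal E)$, the $\xi_t$ are independent and sub-Gaussian, with means $O(\theta)$ by (3). For any family of at most $e^H$ vectors $x$ determined by $(\tilde f,\mathcal E)$, a union bound gives
$$|\langle x,\xi\rangle|\lesssim\theta\|x\|_1+\|x\|\sqrt{1+H}.\tag{16}$$
In each use below, $\theta\|x\|_1\lesssim\theta\sqrt k\le T^{-\nu}$. At mesh $\delta$ we have $\sqrt{1+H}\lesssim T^{2\nu}k^{1/4}$, so it suffices that
$$\|x\|\lesssim k^{-1/4}T^{-3\nu}.\tag{17}$$
By (14), this holds for $r_v^2$. By (15), it holds for $r_v^3$ when $k\le T^{1/4}$.

Suppose finally that $k>T^{1/4}$. Take the coarser rounding $v'=[w]_{\delta'}$ with $\delta'\asymp T^{2\nu}k^{-1/2}$, and let $(\tilde\lambda',\tilde\mu')$ be its selected solution in $(\tilde f,\mathcal E)$. At this mesh $\sqrt{1+H}\lesssim T^{-\nu}k^{1/4}$. Hence (15) and (16) give $|\langle r^3_{v'},\xi\rangle|\lesssim T^{-\nu}$.

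The pairs $(v,v')$ number at most $\exp(C\ln^2T/\delta)$, so it remains to check (17) for $r_v^3-r_{v'}^3$. Let $n_0$ be the first integer above $T^{7/8}$, and put $\bar v_n=v_{\max(n,n_0)}$. Then $r_v^3=\bar v^{\tilde\mu}-\bar v^{\tilde\pi_0}$, and (10) gives $\|\bar v-\bar v'\|\le C\delta'$.

Comparing both selected solutions with a $w$-solution of $(\tilde f,\mathcal E)$, Lemma 6(a) gives $\|\tilde\lambda-\tilde\lambda'\|\lesssim T^{2\nu}/k$. By Lemma 3(a) with $s\lesssim k$,
$$\|r_v^3-r^3_{v'}\|\lesssim\delta'+\sum_{n\ge n_0}c_n\sqrt{h_nT^{2\nu}/k+k}\lesssim T^{2\nu}k^{-1/2}+k^{1/2}T^{-7/16}\lesssim k^{-1/4}T^{2\nu-1/16}.$$
The last step uses $T^{1/4}<k\lesssim T^{1/2}$. Since $5\nu<1/16$, (17) holds. ∎

### Proof of Theorem 1

For each $i$, apply Propositions 1 and 2 to the market without asset $i$, taking $\xi=\varepsilon_i$. Their conclusions hold for all $i$ simultaneously with probability tending to one. We show that (i) a low score makes an asset useless to every investor, and (ii) a high score makes it indispensable to one.

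(i) Let $u$ be differentiable, strictly increasing and strictly concave, and let $i\notin S_-$. Maximize sample expected utility without asset $i$. The normalized vector of marginal utilities is $w^\mu$ for a $w$-solution of that market, and
$$\langle w^\mu,\varepsilon_i\rangle\le G_i+o(1)<\tau .$$
The portfolio is therefore optimal in the full market. By strict concavity, all optimal portfolios have the same return vector, and hence the same marginal utilities. The strict inequality shows that none of them holds $i$.

So the maxima of sample expected utility over $\Lambda_{S_-}$ and $\Lambda$ coincide. By uniform approximation on compact intervals, this extends to every increasing concave $u$.

Fix $\lambda\in\Lambda$ and a compact interval $Z$ containing all observed returns. The function $D$ is constant in $z$ on each side of $Z$. By the minimax theorem,
$$\min_{\kappa\in\Lambda_{S_-}}\max_{z\in Z}D(z,\kappa,\lambda,\mathbb P_T)=\max_Q\min_{\kappa\in\Lambda_{S_-}}\int D(z,\kappa,\lambda,\mathbb P_T)\,dQ(z),$$
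where $Q$ ranges over distributions on $Z$. The right side is nonpositive, because $x\mapsto-\int(z-x)_+\,dQ(z)$ is increasing and concave. Thus $S_-$ spans.

(ii) Let $i\in S_+$, and let the unit vector $w^*$ attain $G_i$. Add $(\sqrt m\ln T)^{-1}$ to its first $m=\lceil T/2\rceil$ coordinates, and normalize the result to obtain $w$. Since $h_m\asymp T$, we have $k(w)\ge c\sqrt T/\ln T$. Also, w.o.p.,
$$\langle w^{\pi_0},\varepsilon_i\rangle\ge\frac{G_i-1}{1+1/\ln T}.$$
The criterion $\Phi_w$ respects SSD under $\mathbb P_T$, because it is a nonnegative combination of the sums
$$\sum_{j\le n}Y_{(j)}=\max_z\Big[nz-\sum_t(z-Y_t)_+\Big].$$

If a spanning set omitted $i$, the full market would therefore have a $w$-solution with $\lambda_i=0$. This would also be a solution of the market without $i$, with the same hurdle, and it would satisfy $\langle w^\mu,\varepsilon_i\rangle\le\tau$. But Proposition 2 gives
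$$\langle w^\mu,\varepsilon_i\rangle\ge(1-o(1))\sqrt{(2a-1+\eta)\ln T},$$
while Proposition 1(b) gives $\tau\le(1+o(1))\sqrt{(2a-1)\ln T}$. This is a contradiction. ∎

### Proofs of Lemma 2 and Theorems 2 and 3

**Proof of Lemma 2.** The squared norm of the projection of a standard normal vector on a polyhedral cone is a mixture of chi-squared variables, weighted by the conic intrinsic volumes (McCoy and Tropp (2014)). The cone $\mathcal C$ is a Weyl chamber of type $B_T$. By Theorem 4.2 of Kabluchko, Vysotsky and Zaporozhets (2017), its intrinsic volumes have the generating function $\prod_{j\le T}(y+2j-1)/(2j)$. Hence, for $\vartheta<1/2$ and $y=(1-2\vartheta)^{-1/2}$,
$$\mathbb Ee^{\vartheta G_1^2}=\prod_{j=1}^T\Big(1+\frac{y-1}{2j}\Big)=T^{(y-1)/2+o(1)}.$$
The limiting exponent is smooth in $\vartheta$, and it and its derivative diverge as $\vartheta\uparrow1/2$. By the Gärtner–Ellis theorem, $G_1^2/\ln T$ satisfies a large deviation principle with speed $\ln T$ and rate
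$$\sup_{y>0}\Big[\frac x2(1-y^{-2})-\frac{y-1}2\Big]=I(x),$$
the supremum being attained at $y=(2x)^{1/3}$. The function $I$ is continuous and strictly convex on $(0,\infty)$, with minimum zero at $1/2$. Both claims follow. ∎

**Proof of Theorem 2.** We have $a-I(2a-1)=\gamma(a)>0$. If $a>3/4$ and $\eta$ is small, then $|S_\pm|$ is binomial with mean $T^{a-I(2a-1\pm\eta)+o(1)}\to\infty$. By Theorem 1, $|S_+|\le\hat q\le|S_-|$ with probability tending to one. Apply Chebyshev's inequality and let $\eta\downarrow0$.

For $a=3/4$, use $S_+$ and the bound $\hat q\le p$. For $a<3/4$, apply the same argument to the complements of $S_\pm$, using the lower tail in Lemma 2. Finally, $a-\gamma(a)=I(2a-1)>0$ for $a\ne3/4$. ∎

**Proof of Theorem 3.** (a) For differentiable, strictly increasing, concave utilities, the claim follows from Proposition 1(a) and $k\le C\sqrt{T\ln T}$. Any increasing concave utility is a uniform limit of these on compact intervals. The set of portfolios with at most a given number of assets is compact, so the claim passes to the limit.

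(b) There are $z_1<z_2$ such that every supergradient of $u$ below $z_1$ exceeds every supergradient above $z_2$ by some $c>0$. Since $\|\mathcal E\lambda\|_\infty\le\ln T$, (4) shows that every portfolio has $\gtrsim T$ returns below $z_1$ and $\gtrsim T$ returns above $z_2$.

The vector of marginal utilities at an optimum is thus nonzero, and it has norm at most $C\sqrt T$. Its normalized rearrangement falls by at least $c/\sqrt T$ over ranks at which $h_n\gtrsim T$. Hence $k\gtrsim\sqrt T$, and Proposition 1(a) applies.

The statement on $\tilde q$ follows by applying (a) to all the utilities $x\mapsto-(z-x)_+$, and (b) to the one with $z=0$. ∎
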